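# Robust bilevel optimization when the leader knows little: algorithm and complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In robust bilevel pricing, a leader sets prices for a follower who solves a linear program, and whose utility vector is only known to lie in a polyhedron. The problem is $\Sigma_2^p$-hard in general, yet polynomially solvable if the leader knows nothing about the utilities. This paper asks how the complexity grows with the leader's knowledge, measured by the rank $k$ of the inequality system that describes the (possibly unbounded) polyhedron. If all sets are given by explicit inequalities of total size $N$, then the supremum can be computed exactly in time $N^{O((k+1)^2)}$, for any number of prices. The same holds for any number of independent followers, provided that the information on each concerns the same $k$ linear functions of the utilities. Unless the Exponential Time Hypothesis fails, the quadratic exponent is optimal up to a constant factor, already for demand response management with a single consumer. Under the same hypothesis, the general problem with one follower, $T$ prices and a bounded uncertainty set cannot be solved in time $f(T)N^{o(T^2)}$, whereas its deterministic counterpart takes time $N^{O(T)}$.

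**KEYWORDS**
Bilevel programming; robust optimization; parameterized complexity; pricing; demand response management

## 1. Introduction

A leader who sets prices rarely knows how its followers value the goods on offer. Robust bilevel optimization describes the available information by an uncertainty set, and evaluates each price vector by the worst response consistent with that set. Kis, Kovács and Mészáros [1] studied this problem for polyhedral uncertainty, and determined its complexity at two extremes. With a general polyhedron, the problem is $\Sigma_2^p$-hard. In their *infinitely robust* variant, where the leader cannot exclude any response, it is solvable in polynomial time.

Hence, the difficulty comes from what the leader knows. This raises a natural question: *how hard is the problem if the leader knows only $k$ linear facts about the utilities?* For instance, an electricity retailer may have estimates of what a few reference load profiles are worth to its consumers, and no further information about their hourly utilities.

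We state the *Robust Bilevel Optimization Problem* (RBOP) for $M$ independent followers. The leader chooses $x$ from a non-empty polytope $X\subseteq\mathbb R^T$. Follower $i\in[M]=\{1,\dots,M\}$ has a non-empty polytope of feasible solutions and a non-empty polyhedral uncertainty set,

$$Y_i=\{y\in\mathbb R^T \mid G_iy\le g_i\},\qquad U_i=\{u\in\mathbb R^T\mid A_iu\le b_i\}.$$

It observes $x$ and its utility vector $u\in U_i$, and responds with an element of

$$\Omega_i(x,u)=\arg\max\{(u-x)^\top y\mid y\in Y_i\}.\tag{1}$$

For a given vector $c$, the leader's problem is

$$z^\star=\sup_{x\in X}F(x),\qquad F(x)=\sum_{i=1}^M\min\{(c+x)^\top y\mid u\in U_i,\ y\in\Omega_i(x,u)\}.\tag{2}$$

The sets $U_i$ may be unbounded. The minima still exist, since each is taken over a union of faces of $Y_i$. The generic problem of [1] is the case $M=1$, which also covers followers with interrelated utilities (see Section 5.1). Unless stated otherwise, $X$, $Y_i$ and $U_i$ are given by explicit rational inequalities, and $N$ denotes the binary encoding length of the instance.

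**Definition 1.1.** The *rank* of an instance is $k=\max_i\operatorname{rank}A_i$. Its *effective dimension* $r$ is the dimension of the polytope $\{(A_1x,\dots,A_Mx)\mid x\in X\}$.

The rank is at most the largest number of inequalities defining a set $U_i$. Rank zero means $U_i=\mathbb R^T$, which gives the infinitely robust variant. Bounds on individual utilities count towards the rank, although sufficiently wide bounds can be discarded (Proposition 3.4). We always have $r\le\dim X$. Moreover, $r\le k$ if the rows of all the $A_i$ lie in a common $k$-dimensional space, and in particular if $M=1$.

**Main results.** We give an algorithm that computes $z^\star$ exactly, decides whether it is attained, and finds solutions arbitrarily close to it, in time $N^{O((k+1)(r+1))}$ (Theorem 4.3). For $M=1$, the problem is therefore polynomial for every fixed rank, without any bound on the number of variables or constraints of either player.

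For $M=1$, the exponent is quadratic in $k$, although evaluating a given price vector needs only a linear exponent. We prove that this is unavoidable under the Exponential Time Hypothesis (ETH). There is no algorithm with running time $f(k)N^{o(k^2)}$, even for a single follower whose feasible set is the unit cube. For a general follower polytope and a bounded uncertainty set, there is none with running time $f(T)N^{o(T^2)}$ (Theorem 6.6). Finally, rank one is already NP-hard if $r$ is unrestricted, or if the follower's polytope is given as a projection (Proposition 6.7).

**Organization of the paper.** Section 2 discusses related work. Section 3 characterizes the possible responses, and Section 4 derives the algorithm. Section 5 applies it to demand response management. The lower bounds are proven in Section 6, and Section 7 concludes.

## 2. Literature review

### 2.1. Uncertainty in the follower's objective

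Bilevel optimization under uncertainty is surveyed in [2]. In its terminology, (1)-(2) has wait-and-see followers. Complexity results for such problems are usually organized by the shape of the uncertainty set. The robust bilevel continuous knapsack problem is polynomial for discrete and interval uncertainty, but NP-hard for polytopes and ellipsoids [3]. General robust linear bilevel problems can be $\Sigma_2^p$-hard under interval uncertainty [4]. The bilevel selection problem is analyzed in [5].

For the pricing model considered here, [1] proposes an algorithm that generates discrete utility vectors and finds an $\varepsilon$-optimal solution in finitely many iterations. The $\Sigma_2^p$-hardness proof in [1, Proposition 7.1] uses a box with one additional inequality, which is a set of rank $T$. The infinitely robust variant is solved in [1, Theorem 7.2] by the ellipsoid method. Deterministic tariff optimization with many consumers is NP-hard [6].

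### 2.2. Bilevel problems with fixed parameters

Optimistic linear bilevel problems are polynomial for a fixed number of follower variables [7,8]. A fixed number of follower constraints makes the pessimistic problem polynomial as well, by an algorithm that enumerates the cells of a hyperplane arrangement [9]. Paper [10] refines these results. For a lower level in inequality form with free variables, it proves fixed-parameter tractability in the number of follower constraints, and W[P]-completeness of the optimistic problem in the number of follower variables. In contrast, a single leader variable suffices for NP-hardness, also in a pricing problem, since its digits can encode a truth assignment [11].

### 2.3. Positioning of the paper

The algorithms in [7–10] address deterministic problems with a small lower level. Here, both levels may be large, and the parameter measures only the leader's information. To the best of our knowledge, this parameter has not been studied before. The closest result is [1, Theorem 7.2], which corresponds to $k=0$.

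Several ingredients are borrowed. Enumerating small sets of tight constraints goes back to [7,8], and arrangements are used for pessimistic problems in [9]. Storing discrete choices in the digits of a leader variable appears in [11], and pairs of complementary prices appear in the reduction of [1]. Placing points on a parabola is a standard device in polyhedral theory. The contributions of this paper are the description of all possible responses through the rank, the resulting algorithm, and a reduction that encodes a clique on $\ell^2$ vertices with only $O(\ell)$ inequalities on the utilities.

## 3. Preliminaries

This section considers one follower and omits its index. Standard facts on linear programming are taken from [12]. Let $G$ have $m$ rows, let $A$ have $q$ rows, and suppose $\operatorname{rank}A\le k$. The set of *possible responses* to $x$ is $\Omega(x,U)=\bigcup_{u\in U}\Omega(x,u)$.

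For $S\subseteq[m]$, let $G_S$ and $g_S$ consist of the rows indexed by $S$, and define

$$Y_S=\{y\in Y\mid G_Sy=g_S\},\qquad X_S=\{x\in\mathbb R^T\mid \exists\lambda\ge0:\ x+G_S^\top\lambda\in U\}.$$

In particular, $Y_\emptyset=Y$ and $X_\emptyset=U$. Let $\mathcal S$ be the family of sets $S$ with $|S|\le k$ and $Y_S\ne\emptyset$. It has at most $(m+1)^k$ members. Although exponentially many vertices may be possible responses, this small family describes all of them.

**Proposition 3.1.** *For every $x\in\mathbb R^T$,*

$$\Omega(x,U)=\bigcup\{Y_S\mid S\in\mathcal S,\ x\in X_S\}.$$

**Proof.** Suppose $u=x+G_S^\top\lambda\in U$ with $\lambda\ge0$. Every $y\in Y$ satisfies $(u-x)^\top y=\lambda^\top G_Sy\le\lambda^\top g_S$, with equality on $Y_S$. Hence, $Y_S\subseteq\Omega(x,u)$.

Conversely, let $y\in\Omega(x,u)$ for some $u\in U$, and let $J$ be the set of constraints tight at $y$. By duality, $u-x=G_J^\top\lambda$ for some $\lambda\ge0$. Therefore, $A(u-x)$ is in the cone generated by the columns of $AG_J^\top$. These columns lie in the column space of $A$, whose dimension is at most $k$. By Carathéodory's theorem, there are $S\subseteq J$ with $|S|\le k$ and $\lambda'\ge0$ such that $A(u-x)=AG_S^\top\lambda'$. The vector $u'=x+G_S^\top\lambda'$ satisfies $Au'=Au\le b$. Thus $x\in X_S$, and $y\in Y_S$ because $S\subseteq J$. □

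**Corollary 3.2.** *For a given rational $x$, a worst-case pair $(u,y)$ can be found by solving $O((m+1)^k)$ linear programs (LPs) of polynomial size.*

**Proof.** For each $S$ with $|S|\le k$, test whether $x\in X_S$. If so, minimize $(c+x)^\top y$ over $Y_S$. Return the solution of smallest value, together with $u=x+G_S^\top\lambda$ from the corresponding test. □

**Proposition 3.3.** *For $S\in\mathcal S$, the set $X_S$ is described by at most $(q+k)^{k+1}$ inequalities of the form $\mu^\top(b-Ax)\ge0$. Each has encoding length polynomial in $N$, and they can be listed in time $N^{O(k+1)}$.*

**Proof.** If $q=0$, no inequality is needed. Otherwise, by Farkas' lemma, the system $AG_S^\top\lambda\le b-Ax$, $\lambda\ge0$ is solvable if and only if $\mu^\top(b-Ax)\ge0$ for every vertex $\mu$ of the (possibly empty) polytope

$$\{\mu\in\mathbb R^q\mid \mu\ge0,\ \mathbf 1^\top\mu=1,\ G_SA^\top\mu\ge0\}.$$

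After adding slack variables, this polytope has $|S|+1$ independent equations in $q+|S|$ non-negative variables. Its vertices are found by enumerating the bases. □

A set of rank $k<T$ is unbounded. Yet, unboundedness is only a convenient way of saying that the bounds on individual utilities are uninformative.

**Proposition 3.4.** *Let $A$, $b$ and $G$ have integer entries of absolute value at most $\Delta\ge1$, and let $X\subseteq[-\Delta,\Delta]^T$. Put $R=(2(k+1)T\Delta^2)^{k+1}$. If $U\cap[-R,R]^T\subseteq U'\subseteq U$, then $\Omega(x,U')=\Omega(x,U)$ for every $x\in X$.*

**Proof.** Let $S\in\mathcal S$ and $x\in X\cap X_S$. The non-empty polyhedron $\{\lambda\ge0\mid AG_S^\top\lambda\le b-Ax\}$ has a vertex $\lambda$. Its constraint matrix is integral, and all entries of the matrix and the right-hand side are at most $2T\Delta^2$ in absolute value. By Cramer's rule, no component of $\lambda$ exceeds $k!\,(2T\Delta^2)^k$. Hence, $u=x+G_S^\top\lambda$ satisfies

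$$\|u\|_{\max}\le\Delta+k\Delta\,k!\,(2T\Delta^2)^k\le R.$$

Thus $u\in U'$ and $Y_S\subseteq\Omega(x,u)$. The claim follows from Proposition 3.1. □

## 4. Generic solution method

### 4.1. Definition of the algorithm

The algorithm partitions $X$ into convex cells on which the possible responses do not change, and solves one LP per cell. We write $\mathcal S_i$, $X_{iS}$ and $Y_{iS}$ for the objects of Section 3 belonging to follower $i$.

The cells involve strict inequalities. To test such a system for feasibility, replace each strict inequality $h(x)<0$ by $h(x)+s\le0$, and maximize $s$ subject to $s\le1$. The system is feasible if and only if this LP has a positive optimum.

(1) For all $i\in[M]$ and $S\in\mathcal S_i$, list the inequalities of Proposition 3.3. Denote all of them together by $h_1(x)\ge0,\dots,h_Q(x)\ge0$.

(2) Start from the partition $\{X\}$. For $j=1,\dots,Q$, split each current set into its parts with $h_j(x)\ge0$ and $h_j(x)<0$, and discard the empty parts. The final sets are called *cells*. For each cell $Z$, compute a point $x_Z\in Z$, and put
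$$\mathcal S_i(Z)=\{S\in\mathcal S_i\mid x_Z\in X_{iS}\}.$$
Let $\bar Z$ be the polytope obtained by making the strict inequalities of $Z$ weak.

(3) For each cell $Z$, solve the following LP in the variables $x$, $z_i$ and $\alpha^{iS}$:

$$\text{Maximize }\sum_{i=1}^Mz_i\tag{3}$$

subject to

$$
\begin{aligned}
&x\in\bar Z &&&&(4)\\
&z_i\le-g_i^\top\alpha^{iS}, && i\in[M],\ S\in\mathcal S_i(Z) &&(5)\\
&G_i^\top\alpha^{iS}=-(c+x), && i\in[M],\ S\in\mathcal S_i(Z) &&(6)\\
&\alpha^{iS}_j\ge0, && i\in[M],\ S\in\mathcal S_i(Z),\ j\notin S. &&(7)
\end{aligned}
$$

(4) Select a cell $Z$ with the largest optimum. Return this value, the $x$-part $\bar x$ of an optimal solution, and $x^\circ=x_Z$.

### 4.2. Illustration with a single inequality

Let $M=1$ and $U=\{u\mid a^\top u\ge\beta\}$ with $a\ne0$. In words, the leader only knows that changing the consumption by $a$ is worth at least $\beta$ to the follower. Then $X_{\{j\}}=\mathbb R^T$ if $(Ga)_j>0$, whereas $X_S=U$ for all other $S\in\mathcal S$.

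Hence, there are at most two cells. If $a^\top x\ge\beta$, every point of $Y$ is a possible response. If $a^\top x<\beta$, the change $a$ is certainly profitable for the follower. The possible responses are then exactly the points from which no move in direction $a$ is feasible, i.e., the faces $Y_{\{j\}}$ with $(Ga)_j>0$. Step 3 consists of at most two LPs.

### 4.3. Key properties

**Proposition 4.1.** *At any time in Step 2, the partition has at most $(2Q+1)^r$ members.*

**Proof.** Each $h_j$ is an affine function of $(A_1x,\dots,A_Mx)$, and this vector ranges over a subset of an $r$-dimensional affine space. It suffices to bound the maximum number $P(Q,r)$ of sign vectors in $\{-,0,+\}^Q$ that $Q$ affine functions take on such a space.

Clearly, $P(0,r)=P(Q,0)=1$. A new function splits a sign class only if the function is non-constant and its zero hyperplane meets the class, and it creates at most two additional classes there. Thus $P(Q,r)\le P(Q-1,r)+2P(Q-1,r-1)$, and the bound follows by induction. □

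For a cell $Z$, define

$$F_Z(x)=\sum_{i=1}^M\ \min_{S\in\mathcal S_i(Z)}\ \min_{y\in Y_{iS}}(c+x)^\top y.$$

**Proposition 4.2.** *The function $F_Z$ is finite and concave on $\mathbb R^T$, and it coincides with $F$ on $Z$. For fixed $x\in\bar Z$, the maximum of (3) subject to (5)-(7) is $F_Z(x)$.*

**Proof.** By Proposition 3.3, each $X_{iS}$ either contains $Z$ or is disjoint from it. Hence, Proposition 3.1 gives $F=F_Z$ on $Z$. Since every follower has a possible response, $\mathcal S_i(Z)\neq\emptyset$, so $F_Z$ is finite. It is concave as a sum of minima of affine functions. Finally, $Y_{iS}$ is a non-empty polytope, so strong duality gives

$$\min_{y\in Y_{iS}}(c+x)^\top y=\max\{-g_i^\top\alpha\mid G_i^\top\alpha=-(c+x),\ \alpha_j\ge0\ \ \forall j\notin S\}.$$

The vectors $\alpha^{iS}$ can be chosen independently of each other, which proves the last claim. □

**Theorem 4.3.** *The algorithm runs in time $N^{O((k+1)(r+1))}$. It returns $z^\star$ and points $\bar x,x^\circ\in X$ such that*

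$$F\big((1-\theta)\bar x+\theta x^\circ\big)\ge(1-\theta)z^\star+\theta F(x^\circ),\qquad 0<\theta\le1.\tag{8}$$

*Within the same time bound, one can decide whether $z^\star$ is attained, and if so, find an optimal $x$. For $M=1$, the running time is $N^{O((k+1)^2)}$.*

**Proof.** Let $\bar z$ be the returned value and $Z$ the selected cell. The cells partition $X$, so $z^\star\le\bar z$ by Proposition 4.2. For $0<\theta\le1$, the point $x^\theta=(1-\theta)\bar x+\theta x^\circ$ lies in $Z$, because $x^\circ$ satisfies the strict inequalities. By concavity,

$$F(x^\theta)=F_Z(x^\theta)\ge(1-\theta)\bar z+\theta F(x^\circ).$$

Letting $\theta\to0$ gives $z^\star=\bar z$, and (8) follows.

By Proposition 4.2, the supremum is attained in a cell $Z$ if and only if the system consisting of $x\in Z$, (5)-(7) and $\sum_iz_i\ge z^\star$ is feasible. This takes one more LP per cell.

By Proposition 3.3, Step 1 takes time $N^{O(k+1)}$, and $Q\le N^{O(k+1)}$. All subsequent LPs have encoding length $N^{O(k+1)}$. By Proposition 4.1, their number is $O((Q+1)(2Q+1)^r)$. This proves the time bound. The last claim follows from $r\le k$. □

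For any $\varepsilon>0$, choosing $\theta=\varepsilon/(\varepsilon+z^\star-F(x^\circ))$ in (8) gives a price vector of value at least $z^\star-\varepsilon$. Corollary 3.2 supplies its worst-case utilities and responses.

## 5. Application to Demand Response Management

### 5.1. Problem definition

In the model of [1, Section 5], a retailer buys electricity at wholesale prices $p$, and offers a common tariff $x\in X$ over $T$ periods. Thus $c=-p$, and consumer $i$ chooses its load from

$$Y_i=\Big\{y\ \Big|\ \underline y_{it}\le y_t\le\bar y_{it}\ \ \forall t\in[T],\quad \underline d_i\le\sum_{t=1}^Ty_t\le\bar d_i\Big\}.$$

The consumers' utilities either lie in separate sets $U_i$, or in a joint polyhedron $U\subseteq\mathbb R^{MT}$.

**Corollary 5.1.** *For any number of consumers and periods, the robust demand response management problem is solvable in time $N^{O((k+1)^2)}$ in each of the following cases:*

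*a) the joint uncertainty set is defined by a system of rank at most $k$;*

*b) the consumers are independent, and there are $k$ load profiles $a^1,\dots,a^k$ such that every $U_i$ is defined by linear inequalities in $u^\top a^1,\dots,u^\top a^k$.*

**Proof.** In case a), merge the consumers into one follower with feasible set $Y_1\times\dots\times Y_M$. Replace $X$ by $\{(x,\dots,x)\mid x\in X\}$ and $c$ by $(-p,\dots,-p)$. In case b), the rows of all the $A_i$ lie in the span of the profiles. In both cases, the rank and the effective dimension are at most $k$, and Theorem 4.3 applies. □

### 5.2. Sample instance

The algorithm is also useful for an uncertainty set of high rank. Keeping only $k$ valid inequalities enlarges the set, so the algorithm yields a tariff with a guaranteed profit for the original problem.

Consider the instance in [1, Section 5.2], where one consumer schedules a unit load over three periods, $X=[0,10]^3$ and $p=(1,1,100)$. Its uncertainty set is given by $0\le u_1,u_2\le10$, $u_1+u_2\ge10$ and $u_3=6$. Let us keep only the valid inequality

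$$u_1+u_2-2u_3\ge-2.$$

By Section 4.2, if $x_1+x_2-2x_3\ge-2$, then the whole load may be placed in period 3, and the profit is at most $-90$. Otherwise, the possible responses are those with $y_3=0$, and the profit is $\min(x_1,x_2)-1$. The LP of the latter cell returns $\bar x=(9,9,10)$ with value 8, which is not attained. This is exactly the supremum found in [1] for the original set.

### 5.3. Comparison with the discrete-uncertainty variant

The algorithm of [1] adds one utility vector per iteration to a finite set $U^D\subseteq U_\delta$. Here, $U_\delta$ arises by relaxing each inequality $a^\top u\le a_0$ of $U$ by $\delta(|a_0|+1)$. The algorithm stops when its best solution reaches the value $z^D$ of the problem over $U^D$ with an optimistic follower. No choice of the utility vectors makes this scheme polynomial for rank one.

**Proposition 5.2.** *Let $T$ be a positive multiple of 8, and let $0\le\delta\le1/20$. There is a single-consumer instance of rank one with $z^\star=0$, such that $z^D\ge1$ for every non-empty $U^D\subseteq U_\delta$ with fewer than $2^{T/8}$ elements.*

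**Proof.** Let $p=0$, $Y=[0,1]^T$,

$$X=\{x\in[1,2]^T\mid\mathbf 1^\top x=3T/2\},\qquad U=\{u\mid\mathbf 1^\top u\ge5T/4\}.$$

Since $X\subseteq U$, the zero load is always a possible response, and $z^\star=0$. Every $u\in U_\delta$ satisfies $\mathbf 1^\top u\ge9T/8$.

Choose $x$ uniformly at random from $X\cap\{1,2\}^T$. If some $u\in U_\delta$ satisfies $u\le x$ with positive probability, then all its components are at most 2, and hence at least $T/8$ of them exceed 1. The event $u\le x$ requires $x_t=2$ in all these components, so its probability is at most

$$\prod_{j=0}^{T/8-1}\frac{T/2-j}{T-j}\le2^{-T/8}.$$

By the union bound, there is an $x\in X$ such that every $u\in U^D$ has a period with $u_t>x_t$. Every optimal response has $y_t=1$ in that period, and yields a profit of at least 1. □

The same proof applies if $U$ is intersected with any box containing $X$.

## 6. Computational Complexity

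ETH asserts that, for some $\epsilon>0$, 3-SAT with $n$ variables cannot be solved in time $2^{\epsilon n}$. We use two known results about deciding whether an $n$-vertex graph has a clique of size $\kappa$. The problem is W[1]-hard in $\kappa$. Under ETH, it has no algorithm with running time $f(\kappa)n^{o(\kappa)}$ for any computable $f$ [13,14].

The idea of the reduction is as follows. The leader writes $\ell\rho$ vertices into $\rho$ prices, using $\ell$ base-$n$ digits per price. To refute that these vertices form a clique, the adversary only needs to decode two prices and exhibit two digits. This takes $O(\ell+\rho)$ integer variables, and each can be simulated by a constant number of inequalities on the utilities.

### 6.1. Encoding a clique in few numbers

**Definition 6.1.** A *test* consists of a positive integer $B$, a list $D\subseteq\{0,\dots,B\}$, and a system of linear inequalities with integer coefficients in

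- parameters $\xi\in[0,1]^\rho$,
- integer variables $d_1,\dots,d_\nu\in[0,B]$, and
- continuous variables in $[0,B]$.

These bounds are part of the system, which must have a solution for every $\xi\in[0,1]^\rho$. The vector $\xi$ *fails* the test if some solution has $d_1\in D$, and *passes* otherwise. The *width* of the test is the total number of its parameters, variables and inequalities.

Let $H$ be a simple graph on $\{0,\dots,n-1\}$, and let $n,\ell,\rho\ge2$. An *expansion* of $\zeta\in[0,1]$ is a sequence $e_1,\dots,e_\ell$ of vertices, called digits, such that

$$0\le\zeta-\sum_{j=1}^\ell e_jn^{-j}\le n^{-\ell}.$$

Every $\zeta\in[0,1]$ has an expansion. The number $\sum_je_jn^{-j}+n^{-\ell}/2$ is called the *code* of the sequence, and it has no other expansion.

**Proposition 6.2.** *One can construct, in time polynomial in $n+\ell+\rho$, a test with $\rho$ parameters, width $O(\ell+\rho)$, $B=n^2$ and polynomially bounded coefficients, such that:*

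*a) if $\xi$ passes, then for any choice of one expansion for each $\xi_a$, the $\ell\rho$ digits are pairwise adjacent in $H$;*

*b) if the $\xi_a$ are the codes of sequences whose $\ell\rho$ digits are pairwise adjacent, then $\xi$ passes.*

**Proof.** A *probe* has integer variables $\sigma_a,\tau_j\in[0,1]$ and $e_j\in[0,n-1]$ for $a\in[\rho]$ and $j\in[\ell]$. It also has continuous variables $\eta_0,\dots,\eta_\ell\in[0,1]$ and $v\in[0,n-1]$. Its constraints are

$$
\begin{aligned}
&\textstyle\sum_a\sigma_a=1,\qquad|\eta_0-\xi_a|\le1-\sigma_a, && a\in[\rho] &&(9)\\
&n\eta_{j-1}=e_j+\eta_j, && j\in[\ell] &&(10)\\
&\textstyle\sum_j\tau_j=1,\qquad|v-e_j|\le n(1-\tau_j), && j\in[\ell]. &&(11)
\end{aligned}
$$

Constraint (9) selects an index $a$ and sets $\eta_0=\xi_a$. By (10), $\eta_0=\sum_je_jn^{-j}+\eta_\ell n^{-\ell}$, so $e$ is an expansion of $\xi_a$. Constraint (11) selects an index $j$ and sets $v=e_j$.

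Conversely, any choice of $a$, $j$ and an expansion $e$ of $\xi_a$ extends to a solution. Put $\eta_\ell=n^\ell(\xi_a-\sum_je_jn^{-j})\in[0,1]$. Then (10) determines $\eta_{\ell-1},\dots,\eta_0\in[0,1]$, with $\eta_0=\xi_a$.

The linear expression $\pi=\ell\sum_aa\sigma_a+\sum_jj\tau_j$ identifies the selected position $(a,j)$ uniquely. The test consists of two probes, the second written with primes, and one further integer variable $d_1\in[0,B]$, subject to

$$\pi+1\le\pi',\qquad d_1=nv+v'.$$

The list $D$ contains the numbers $nv+v'$ for which the vertices $v$ and $v'$ are equal or non-adjacent.

Selecting positions $(1,1)$ and $(1,2)$ gives a solution for every $\xi$. If some choice of expansions has equal or non-adjacent digits at two distinct positions, then the probes can select these positions, and $\xi$ fails. This proves a). In case b), the expansions are unique, so the probes always read two adjacent vertices. □

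### 6.2. Simulating integer variables by utilities

From now on, $c=0$, so the leader's profit is $x^\top y$.

**Definition 6.3.** Let $\gamma:\{0,\dots,B\}\to\{B+1,\dots,2B+2\}$. A *selector* for $\gamma$ consists of a fixed price vector $x^0$, a follower polytope $Y^0$, a set $U^0$ defined by two linear equations, and an affine function $\varphi$, such that:

(S1) for each $t\in\{0,\dots,B\}$, some $u\in U^0$ with $\varphi(u)=t$ has an optimal response with profit $\gamma(t)$;

(S2) for each $u\in U^0$ with $0\le\varphi(u)\le B$ and each optimal response, the profit is at least $\gamma(t)$ for some integer $t$ with $0\le t\le\varphi(u)$.

**Proposition 6.4.** *Every such $\gamma$ has a selector with $Y^0=[0,1]^{B+2}$ (Type I), and a selector with $Y^0\subseteq\mathbb R^3$ (Type II).*

**Proof.** *Type I.* Index the coordinates by $s=0,\dots,B+1$. Let $x^0_s=\gamma(s)$ for $s\le B$, and $x^0_{B+1}=B+1$. With $w=u-x^0$, define $U^0$ and $\varphi$ by

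$$\sum_sw_s=0,\qquad\sum_ss\,w_s=-1,\qquad\varphi(u)=-\sum_s\binom s2w_s.\tag{12}$$

For (S1), take $w_t=1$, $w_{t+1}=-1$ and all other components zero. Then $\varphi(u)=t$, and buying one unit in coordinate $t$ only is optimal.

For (S2), the two equations in (12) imply that $w$ has a positive component. Every optimal response has $y_s=1$ whenever $w_s>0$. If there are at least two positive components, then the profit is at least $2B+2\ge\gamma(0)$, and $t=0$ is suitable. Otherwise, let $w_t$ be the only positive component. The product $(s-t)(s-t-1)$ is non-negative for every integer $s$, and vanishes at $s=t$. Therefore,

$$0\ge\sum_s\frac{(s-t)(s-t-1)}2\,w_s=\sum_s\left[\binom s2-ts+\binom{t+1}2\right]w_s=t-\varphi(u).$$

Hence, $t\le\varphi(u)\le B$, and the profit is at least $\gamma(t)$.

*Type II.* Let $x^0=(0,0,1)$ and

$$Y^0=\operatorname{conv}\{(s,s^2,\gamma(s))\mid s=0,\dots,B\},\qquad U^0=\{u\mid u_2=-1,\ u_3=1\},$$

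with $\varphi(u)=(u_1+1)/2$. At the point with index $s$, the profit is $\gamma(s)$, and the follower's objective is $(2\varphi-1)s-s^2$. If $\varphi=t$ is an integer, this equals $t(t-1)-(s-t)(s-t+1)$. So $s=t$ is optimal, which proves (S1).

Any optimal response is a convex combination of optimal points from the list. Its profit is thus at least $\gamma(t)$ for some optimal index $t$. If $t\ge1$, comparing the objective values at $t$ and $t-1$ gives $\varphi\ge t$. If $t=0$, this holds by assumption. This proves (S2). □

**Proposition 6.5.** *Consider a test of width $\omega$ with $\rho$ parameters and $\nu$ integer variables, and let $V=\nu(3B+2)$. There is an RBOP instance with $M=1$ and $c=0$, and an affine bijection $\xi\mapsto x(\xi)$ from $[0,1]^\rho$ onto $X$, such that $U$ is defined by $O(\omega)$ inequalities and*

$$F(x(\xi))=\begin{cases}V+1&\text{if }\xi\text{ passes,}\\ V&\text{if }\xi\text{ fails.}\end{cases}$$

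*One can additionally require either that $Y$ is a unit cube, or that $T=O(\omega)$ and $U$ is bounded. The data are integers. Their magnitude and the construction time are polynomial in $\omega$, $B$ and the largest absolute coefficient of the test.*

**Proof.** The coordinates form groups of three kinds, and $Y$ is the product of the polytopes of the groups.

- For each integer variable $d_j$, there are two selectors, with affine functions $\varphi_j$ and $\varphi'_j$. All selectors use $\gamma(t)=2B+1-t$, except that in the first selector of $d_1$, the value is increased by 1 for $t\notin D$.
- For each continuous variable, there is one coordinate with price 0 and load in $[0,1]$.
- For each parameter $\xi_a$, there are two coordinates $a^+$ and $a^-$ with loads in $[0,1]$, and prices $x_{a^+}=1+\xi_a$ and $x_{a^-}=2-\xi_a$.

This defines $x(\xi)$ and $X$. The set $U$ is defined by the equations of the selectors, the equations

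$$\varphi_j+\varphi'_j=B\quad(j\in[\nu]),\qquad u_{a^+}+u_{a^-}=3\quad(a\in[\rho]),\tag{13}$$

and the inequalities of the test. In the latter, $d_j$ is replaced by $\varphi_j$, each continuous variable by the utility of its coordinate, and $\xi_a$ by $u_{a^+}-1$. Since the selectors have constant prices, $U$ does not depend on $\xi$.

Fix $\xi$, and note that the follower's problem decomposes over the groups. First, take any solution of the test for $\xi$. Apply (S1) with $t=d_j$ and $t=B-d_j$ in the two selectors of $d_j$. Use the values of the continuous variables as their utilities, and set $u_{a^\pm}=x_{a^\pm}$ with zero load. This gives a vector $u\in U$ and an optimal response, whose profit is $V$ if $d_1\in D$ and $V+1$ otherwise. Hence, $U\neq\emptyset$, and $F(x(\xi))$ is at most the claimed value.

Conversely, take any $u\in U$ and any optimal response. By (S2), there are integers $0\le t\le\varphi_j$ and $0\le t'\le B-\varphi_j$ such that the two selectors of $d_j$ yield a profit of at least

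$$4B+2-t-t'\ \ge\ 3B+2,$$

plus 1 if $j=1$ and $t\notin D$. If their profit is below $3B+3$, then $t+t'=B$. In that case $\varphi_j=t$ is an integer, and for $j=1$ it belongs to $D$.

All other groups yield a non-negative profit. The coordinates $a^+$ and $a^-$ yield at least 1, unless $u_{a^+}\le x_{a^+}$ and $u_{a^-}\le x_{a^-}$. By (13), these two inequalities force $u_{a^+}-1=\xi_a$.

Thus, the total profit is at least $V$. If it is below $V+1$, then $u$ defines a solution of the test for $\xi$ with $d_1\in D$, so $\xi$ fails. This proves the formula for $F$.

With Type I selectors, $Y$ is a unit cube of dimension $O(\omega B)$. With Type II selectors, $T=O(\omega)$, and the bounds of the test together with the equations make $U$ bounded. Inequality descriptions of the Type II polytopes, with polynomially bounded integer coefficients, are obtained by computing convex hulls in $\mathbb R^3$. Multiplying the constraints of $U$ by 2 makes them integral. □

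### 6.3. The quadratic exponent is optimal under ETH

**Theorem 6.6.** *Consider deciding whether $z^\star$ is at least a given integer. Assuming ETH, the following hold for every computable function $f$, even if the data are integers written in unary.*

*a) No algorithm has running time $f(k)N^{o(k^2)}$, even for demand response management with one consumer, $Y=[0,1]^T$ and $p=0$. This remains true if $k$ denotes the number of inequalities defining $U$.*

*b) No algorithm has running time $f(T)N^{o(T^2)}$ for RBOP with $M=1$ and bounded $U$.*

*Without assuming ETH, the two problems are W[1]-hard in $k$ and $T$, respectively.*

**Proof.** Let $(H,\kappa)$ be a clique instance, where $H$ has at least $\kappa\ge1$ vertices. Put $\ell=\rho=\max\{2,\lceil\sqrt\kappa\rceil\}$, so that $\kappa\le\ell^2\le4\kappa$. Add $\ell^2-\kappa$ vertices adjacent to all other vertices. The resulting graph has a clique of size $\ell^2$ if and only if $H$ has one of size $\kappa$. Its number of vertices, $n$, is at most four times that of $H$.

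By Proposition 6.2, some $\xi$ passes the corresponding test if and only if such a clique exists. Proposition 6.5 turns the test into an instance with $z^\star=V+1$ if the clique exists, and $z^\star=V$ otherwise. Even in unary, the instance has size $n^{O(1)}$, and it is constructed in polynomial time.

With Type I selectors, the instance has the form in a), and $U$ has $O(\sqrt\kappa)$ inequalities, hence rank $O(\sqrt\kappa)$. With Type II selectors, it has the form in b), and $T=O(\sqrt\kappa)$. This proves W[1]-hardness. Moreover, either of the excluded algorithms would solve the clique problem in time $f'(\kappa)n^{o(\kappa)}$ for a computable $f'$, contradicting ETH. □

Part b) quantifies the cost of robustness in small dimension. If $M=1$ and $U=\{u\}$, then time $N^{O(T)}$ suffices, by the following standard argument. Every non-empty face of $Y$ equals $Y_S$ for some $|S|\le T$. A face whose set of tight constraints is $J$ equals $\Omega(x,u)$ precisely when $u-x=G_J^\top\lambda$ for some $\lambda>0$. If this condition is feasible over $X$, the supremum under it is given by one LP, as in Proposition 4.2. With polyhedral uncertainty, the exponent of order $T$ becomes one of order $T^2$, which Theorem 4.3 attains.

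The reduction also explains the product of $k$ and $r$ in Theorem 4.3. For arbitrary $\ell,\rho\ge2$, introduce one consumer for each pair of parameters, simulating the two-parameter test of Proposition 6.2 with Type I selectors. The consumers share the coordinates $a^\pm$. Outside its own groups, each has zero load and unrestricted utilities. Then $k=O(\ell)$ and $r\le\rho$. All tests can be passed simultaneously, i.e., $z^\star=\binom\rho2(V+1)$, if and only if $H$ has a clique of size $\ell\rho$.

### 6.4. Limits of tractability for rank one

Theorem 4.3 needs a bound on $r$ and explicit descriptions of the follower polytopes. Neither requirement can be dropped. The second marks a difference from the infinitely robust variant, whose solution in [1] only requires linear optimization over $Y$.

**Proposition 6.7.** *Computing $z^\star$ is NP-hard in each of the following cases, even if every uncertainty set is a halfspace:*

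*a) demand response management with independent consumers and unrestricted $r$;*

*b) RBOP with $M=1$ and a single feasible price vector, if $Y$ is given as the projection of a polytope.*

**Proof.** a) Given a graph on $[T]$, let $p=0$, and let $X$ consist of the vectors $x\in[T,T+1]^T$ with $x_s+x_t\ge2T+1$ for every edge $st$. Consumer $t\in[T]$ can buy at most one unit, in period $t$ only, and $U_t=\{u\mid u_t\ge T+1/2\}$. Then $F(x)$ is the sum of the components of $x$ smaller than $T+1/2$. Their indices form an independent set, and every independent set arises in this way. So $\alpha T\le z^\star\le\alpha T+T/2$, where $\alpha$ is the independence number, and $\alpha=\lfloor z^\star/T\rfloor$.

b) Given a graph $([n],E)$, define the concave function $\psi(y)=|E|-\sum_{st\in E}|y_s-y_t|$, and let

$$Y=\{(y_0,y)\mid y\in[0,1]^n,\ 0\le y_0\le\psi(y)\}.$$

This is the projection of a polytope with one additional variable per edge and $O(n+|E|)$ inequalities. Let $c=0$, $X=\{(1,0,\dots,0)\}$ and $U=\{u\mid u_0\ge2\}$.

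Every possible response has $y_0=\psi(y)$, since $u_0-1>0$. Conversely, if $y\in[0,1]^n$ and $\sigma$ is a supergradient of $\psi$ at $y$, then $(\psi(y),y)$ is an optimal response for $u=(2,-\sigma)$. Hence, $z^\star$ is the minimum of $\psi$ over the cube. By concavity, it is attained at a vertex, and equals $|E|$ minus the size of a maximum cut. □

## 7. Conclusions

This paper studied robust bilevel pricing between the infinitely robust variant and general polyhedral uncertainty. For one follower with an explicitly described feasible set, and an uncertainty set of rank $k\ge1$, the supremum can be computed in time $N^{O(k^2)}$. Under ETH, the order of this exponent cannot be improved, even for a single electricity consumer. The upper bound rests on the fact that at most $k$ tight constraints certify any possible response. The lower bound shows that $O(k)$ inequalities on the utilities suffice to make the leader search for a clique on $k^2$ vertices.

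The results are theoretical, and the algorithm is likely to be practical only for very small ranks. One direction for further research is how to choose a few valid inequalities of a given uncertainty set so that the resulting profit guarantee is as strong as possible. In Section 5.2, a single inequality was exact. Such guarantees could be combined with the upper bounds of [1]. Another is to identify classes of information, such as averages over time windows, for which the exponent is smaller.

## References

[1] Kis T, Kovács A, Mészáros C. Robust bilevel optimization: algorithms, complexity and application. Manuscript dated February 12, 2025.

[2] Beck Y, Ljubić I, Schmidt M. A survey on bilevel optimization under uncertainty. European Journal of Operational Research. 2023;311(2):401–426.

[3] Buchheim C, Henke D. The robust bilevel continuous knapsack problem with uncertain coefficients in the follower's objective. Journal of Global Optimization. 2022;83:803–824.

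[4] Buchheim C, Henke D, Hommelsheim F. On the complexity of robust bilevel optimization with uncertain follower's objective. Operations Research Letters. 2021;49(5):703–707.

[5] Henke D. The robust bilevel selection problem; 2024. arXiv:2401.03951.

[6] Kovács A. On the computational complexity of tariff optimization for demand response management. IEEE Transactions on Power Systems. 2018;33(3):3204–3206.

[7] Liu YH, Spencer TH. Solving a bilevel linear program when the inner decision maker controls few variables. European Journal of Operational Research. 1995;81(3):644–651.

[8] Deng X. Complexity issues in bilevel linear programming. In: Multilevel optimization: algorithms and applications. Kluwer; 1998. p. 149–164.

[9] Ketkov SS, Prokopyev OA. On the complexity of bilevel linear and quadratic programs in fixed dimensions; 2025. Preprint.

[10] Buchheim C, Duer LT. Parameterized complexity of bilevel linear optimization; 2026. arXiv:2612.28938.

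[11] Sugishita N, Carvalho M. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable; 2025. arXiv:2510.21126.

[12] Schrijver A. Theory of linear and integer programming. John Wiley & Sons; 1998.

[13] Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences. 2006;72(8):1346–1367.

[14] Cygan M, Fomin FV, Kowalik Ł, et al. Parameterized algorithms. Springer; 2015.
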